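# A Stein Phenomenon for Robust Empirical Bayes Ranking in the Normal Model with Known Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hospitals and schools are often ranked by their random effects in a regression model that may be misspecified. Fitting the regression by minimizing an estimated ranking loss protects against misspecification, and one expects to pay for this protection when the model is right. We determine when the payment can be avoided. The setting is the two-level normal model with $K$ units, known variances, $p$ regression coefficients and arbitrary true means, under squared-error loss for population percentiles. The benchmark is the posterior expected percentile under the regression model with a flat prior on its coefficients. If $p\le2$, no other procedure matches its risk throughout that model. If $p\ge3$, we construct for every design a procedure whose finite-sample risk is strictly smaller for every mean vector. When the mean square of the standardized means and the variance ratios are bounded, it also comes within $O(p\log K/K)$ of the best coefficients chosen in hindsight. For fixed $p$ and a class of heteroskedastic designs, no procedure that matches the benchmark has a remainder of smaller order. For integer ranks under Kendall's loss, we prove a corresponding admissibility threshold within the regression model.

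## 1 Introduction

Hospitals, schools and other clusters are routinely compared after their average outcomes have been adjusted for covariates. The usual tool is a two-level model in which each unit has a regression mean and a random effect (Fay and Herriot, 1979). Units are then ordered through posterior summaries such as expected ranks or percentiles (Laird and Louis, 1989; Lin et al., 2006; Gu and Koenker, 2023). The optimality of these summaries rests on a regression model that is rarely believed exactly.

One response is to fit the model by minimizing a risk estimate that remains valid when the model is wrong. Jiang et al. (2011) and Xie et al. (2012) developed this idea for estimating unit means, and Chen et al. (2025) for selecting units. Henderson and Hartman (2025) brought it to ranking. For percentile estimates with fixed coefficients, they derived a risk estimator that is unbiased under arbitrary true means. Their procedure, ROPPER, minimizes an approximation to this estimator. It outperformed likelihood-based rankings in their simulations, but they give no risk bound for it.

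Their findings raise a question that an oracle inequality alone would not answer. Can a ranking-targeted procedure be at least as good as the best model-based one, whatever the true means are? There is reason to expect not. Robustness usually costs efficiency under the model, a trade-off quantified in related problems by Bickel (1984) and Armstrong et al. (2025). Moreover, every procedure that depends only on the regression residuals, including ROPPER, must pay such a cost.

We show that the answer depends only on the number $p$ of regression coefficients. Our setting is that of Henderson and Hartman's risk estimator: normal effects and errors, known variances, and squared-error loss for population percentiles. For $p\le2$, every departure from the flat-prior posterior expected percentiles increases the risk somewhere in the regression model. For $p\ge3$, a single procedure has strictly smaller risk for every mean vector and also satisfies an oracle inequality over all choices of the coefficients. Its remainder is of order $1/K$ times a term logarithmic in $K$ and in the size of the coefficients, when $p$ is fixed and the variance ratios are bounded. For balanced designs with two error variances, we prove a matching lower bound.

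The construction first secures a small improvement that holds for every mean vector. It then spends that improvement on the rare mistakes of a test that decides whether to abandon the model-based fit. The first step builds on the shrinkage field of Stein (1956), whose reach beyond quadratic loss was shown by Brown (1966). Its analogue for estimating a normal mean vector is the inadmissibility of projections of rank at least three (Cohen, 1966). There, orthogonality separates the shrinkage from the misspecification. Percentiles are nonlinear, so the two interact, and the interaction can be of larger order than the Stein gain. We remove it with a second correction.

The second step uses Q-aggregation (Dai et al., 2012; Bellec, 2018), together with the idea of leaving a default only on strong evidence of smaller loss (Trippe et al., 2023). George (1986) also combined exact domination with adaptation. His benchmark is the unrestricted estimator, whereas ours is optimal within the restricted model. Our impossibility results use the methods of Blyth (1951), Brown (1971), and Brown and Low (1996).

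Section 2 introduces the model, the loss and the benchmark. Section 3 constructs the procedure, states its guarantees and their converses, and treats integer ranks. Section 4 discusses limitations. All proofs are in the appendices.

## 2 Statistical Model and Comparing Percentiling Procedures

### 2.1 Statistical Model

We observe
$$
Y_k=\mu_k+v_k+e_k,\qquad v_k\sim N(0,\tau^2),\quad e_k\sim N(0,\sigma_k^2),\qquad k=1,\dots,K. \tag{1}
$$
All the $v_k$ and $e_k$ are independent, $\tau>0$ and $\sigma_k>0$ are known, and $\mu\in\mathbb R^K$ is arbitrary. The covariate vectors $x_k$ are the rows of a fixed $K\times p$ matrix $X$ of rank $p$, where $1\le p<K$. The *working model* is the submodel $\mu=X\beta$. An intercept counts toward $p$.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density, $D=\Phi-\frac12$, and $|\cdot|$ for the Euclidean norm. Put
$$
s_k^2=\tau^2+\sigma_k^2,\qquad B_k=\tau^2/s_k^2,\qquad B_*=\min_kB_k,\qquad c_k=\{B_k/(2-B_k)\}^{1/2}.
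$$
Let $U$ be a $K\times p$ matrix whose orthonormal columns span those of $\operatorname{diag}(1/s_k)X$. Denote its rows by $b_k$, so that the leverages $h_k=|b_k|^2$ sum to $p$. With $y_k=Y_k/s_k$, define
$$
\hat\eta=U^Ty,\qquad r=y-U\hat\eta,\qquad \eta=E\hat\eta,\qquad \delta=Er .
$$
Thus $\hat\eta$ is a standardized version of the maximum likelihood estimate $\hat\beta$, and $r_k=(Y_k-x_k^T\hat\beta)/s_k$. We always have $U^T\delta=0$, and the working model holds exactly when $\delta=0$.

### 2.2 Population Percentiles and Their Loss

Following Henderson and Hartman (2025), we estimate the population percentiles $\rho_k=\Phi(v_k/\tau)$. A *procedure* is a measurable map $A$ from the data to $[0,1]^K$. Its total loss and its risk are
$$
L(A)=|\rho-A|^2,\qquad \mathcal R(\mu,A)=K^{-1}E\,L(A).
$$
If $\mu=X\beta$ with $\beta$ known, the optimal procedure is
$$
R_k(\beta)=\Phi\{c_k(Y_k-x_k^T\beta)/s_k\}.
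$$
Ranking-targeted estimation seeks the $\beta$ that minimizes $Q(\beta)=\mathcal R(\mu,R(\beta))$ for the true $\mu$.

### 2.3 The Benchmark

Under the working model with a flat prior on $\beta$, the posterior mean of $\rho_k$ is
$$
A^0_k=\Phi(\tilde c_kr_k),\qquad \tilde c_k=c_k(1+c_k^2h_k)^{-1/2}. \tag{2}
$$
The following proposition explains why we take $A^0$ as the benchmark.

**Proposition 1.** *Assume model (1).*

*(a) If a procedure $A$ depends on the data only through $r$, then $\mathcal R(X\beta,A)\ge\mathcal R(X\beta,A^0)$ for every $\beta$. The inequality is strict unless $A=A^0$ almost everywhere.*

*(b) For every $\mu\in\mathbb R^K$, $\mathcal R(\mu,A^0)\le\mathcal R(\mu,R(\hat\beta))$.*

Part (a) applies to ROPPER when its iterations start at $\hat\beta$. By part (b), any procedure that improves on $A^0$ also improves on the maximum likelihood plug-in rule.

## 3 Ranking-targeted Estimation without Loss of Efficiency

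### 3.1 Unbiased Estimation of the Risk in Closed Form

Henderson and Hartman's unbiased estimator of $Q(\beta)$ is an infinite series of derivatives. We need a form whose fluctuations can be controlled, and the function of Owen (1956) provides one. Let
$$
T(x,\alpha)=\frac1{2\pi}\int_0^\alpha\frac{e^{-x^2(1+t^2)/2}}{1+t^2}\,dt,\qquad \alpha(\gamma)=\frac{\gamma}{\sqrt{2-\gamma^2}} .
$$

**Proposition 2.** *Let $Z\sim N(0,1)$, $m\in\mathbb R$ and $0<\gamma\le1$. Then*
$$
E\{D(Z)\Phi(m+\gamma Z)\}=E\,T(m+\gamma Z,\alpha(\gamma)).
$$
*Moreover, for all $x,x'\in\mathbb R$ and $\gamma,\gamma'\in(0,1]$,*
$$
|T(x,\alpha(\gamma))-T(x',\alpha(\gamma'))|\le\tfrac12|\Phi(x)-\Phi(x')|+|\gamma-\gamma'|/(2\pi). \tag{3}
$$

For slopes $a\in(0,1]^K$ and coefficients $\beta$, put $\xi_k=a_k(Y_k-x_k^T\beta)/s_k$ and
$$
A_k(a,\beta)=\Phi(\xi_k),\qquad \hat L(a,\beta)=\sum_{k=1}^K\Big\{D(\xi_k)^2-2T\big(\xi_k,\alpha(a_k\sqrt{B_k})\big)\Big\}. \tag{4}
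$$
Then $R(\beta)=A(c,\beta)$ and $A^0=A(\tilde c,\hat\beta)$. Applying Proposition 2 conditionally on $e_k$ shows that $\frac1{12}+K^{-1}\hat L(c,\beta)$ is unbiased for $Q(\beta)$ under every $\mu$.

### 3.2 Improving on the Benchmark for Every Mean Vector

Define
$$
w_k=(4\pi/B_k)^{1/2},\qquad w_*=\max_kw_k,\qquad \Lambda=36w_*\sqrt K,\qquad M=120K\Lambda,
$$
and let $\ell(x)=(M^2+|x|^2)^{1/2}$. Consider the procedure
$$
A^S_k=A^0_k+\frac1{M^2}\left\{\frac{w_k\,b_k^T\hat\eta}{\ell(\hat\eta)^2}-\frac{\Lambda}{\ell(\hat\eta)}\Big(A_k^0-\frac12\Big)\right\}. \tag{5}
$$

The first term in braces acts like Stein shrinkage of the coefficients, and for large $|\eta|$ it gains an amount of order $|\eta|^{-2}$. Under misspecification it also changes the risk by an amount of order $|\eta|^{-1}$, which can have either sign. The weights $w_k$ cancel the part of this change that is linear in $\delta$.

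The second term pulls the percentiles toward $1/2$. To first order, this costs nothing when $\delta=0$ and helps whenever $\delta\ne0$. It therefore covers the remaining part.

**Theorem 1.** *Under model (1) with $p\ge3$, $A^S$ takes values in $[0,1]^K$, and for every $\mu\in\mathbb R^K$,*
$$
\mathcal R(\mu,A^S)\le\mathcal R(\mu,A^0)-\frac1{KM^2\ell(\eta)^2}.
$$

The margin is very small. What matters is that it does not depend on $\delta$ and is only polynomially small in $K$ and $|\eta|$.

### 3.3 Switching to the Targeted Fit

We use a countable list of candidates $A^{(j)}$ with scores $\hat L_j$. The default candidate, $j=S$, is $A^S$ with score $\hat L_S=\hat L(\tilde c,\hat\beta)$. The others are $R(\beta)$ for $\beta\in\mathbb Q^p$, with scores $\hat L(c,\beta)$.

For a finitely supported probability vector $\theta$ with rational weights, define
$$
A_\theta=\sum_j\theta_jA^{(j)},\qquad V(\theta)=\sum_j\theta_j|A^{(j)}-A_\theta|^2,\qquad J(\theta)=\sum_j\theta_j\hat L_j-\tfrac12V(\theta).
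$$
The function $J$ is the Q-aggregation criterion. Let $\hat\theta$ be the first vector, in a fixed enumeration, that satisfies $J(\hat\theta)\le\inf J+1$. Set
$$
\hat t=320\log\{2\ell(\hat\eta)\}+704\,p\log K,\qquad
A^*=\begin{cases}A_{\hat\theta},&\hat L_S-J(\hat\theta)\ge2\hat t+2,\\ A^S,&\text{otherwise.}\end{cases} \tag{6}
$$
The threshold grows with $\log|\hat\eta|$, so the probability of a harmful switch decays faster than the margin in Theorem 1. This leads to our main result.

**Theorem 2.** *Assume model (1).*

*(a) If $p\ge3$, then for every $\mu\in\mathbb R^K$,*
$$
\mathcal R(\mu,A^*)<\mathcal R(\mu,A^0) \tag{7}
$$
*and, with an absolute constant $C$,*
$$
\mathcal R(\mu,A^*)\le\frac1KE\inf_{\beta\in\mathbb R^p}L(R(\beta))+C\,\frac{p\log K+\log(1/B_*)+\log(1+|\eta|)}{K}. \tag{8}
$$

*(b) If $p\le2$ and a procedure $A$ satisfies $\mathcal R(X\beta,A)\le\mathcal R(X\beta,A^0)$ for every $\beta$, then $A=A^0$ almost everywhere.*

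The infimum in (8) is inside the expectation. The bound therefore compares $A^*$ with every data-dependent choice of coefficients, including ROPPER with any approximation order. Since $|\eta|^2\le\sum_k\mu_k^2/s_k^2$, the remainder is $O(p\log K/K)$ when $K^{-1}\sum_k\mu_k^2/s_k^2$ and the ratios $\sigma_k/\tau$ are bounded.

Part (b) concerns the benchmark $A^0$. It makes no such claim for the plug-in rule, which $A^0$ already improves.

### 3.4 The Optimal Remainder

The risk of $A^0$ and the oracle risk $\inf_\beta Q(\beta)$ do not depend on $\eta$, so the term $\log(1+|\eta|)$ in (8) may look like an artifact of the proof. It is necessary. Define
$$
\mathcal P(n)=\inf_A\ \sup_{\mu:\,|\eta|\le n}\Big\{\mathcal R(\mu,A)-\inf_\beta Q(\beta)\Big\},
$$
where $A$ ranges over the procedures that are no worse than $A^0$ throughout the working model.

**Theorem 3.** *In model (1), suppose that $X$ includes an intercept, that the $\sigma_k$ take exactly two values, and that the two resulting groups of units have the same sum of covariate vectors. There are positive constants $C_1,C_2,K_0$, depending only on $p$, $\tau$ and the two values of $\sigma_k$, such that for $K\ge K_0$ and $n\ge\sqrt K$,*
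$$
\mathcal P(n)\ge C_1\quad\text{if }p\le2,
$$
$$
C_1\min\Big\{1,\frac{\log n}K\Big\}\le\mathcal P(n)\le C_2\min\Big\{1,\frac{\log n}K\Big\}\quad\text{if }p\ge3 .
$$

The proof exhibits bounded mean vectors at which the risk of $A^0$ exceeds $\inf_\beta Q(\beta)$ by a constant. For $p\ge3$ and these means, (8) shows that the improvement of $A^*$ over $A^0$ stays bounded away from zero as $K$ grows.

### 3.5 Proper Rankings

Suppose now that a permutation must be reported. We use Kendall's loss, the number of pairs ordered differently from the $v_k$. The standard ranking sorts the best linear unbiased predictors (BLUPs) $B_k(Y_k-x_k^T\hat\beta)$. A common shift of the predictors leaves this ranking unchanged, so the relevant dimension is
$$
d=\dim\operatorname{span}\{B_ix_i-B_jx_j:i<j\}\in\{p-1,p\}.
$$
Portnoy and Stein (1971) gave an early example of a Stein effect with finitely many actions. The next result identifies when one occurs for rankings.

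**Theorem 4.** *Consider the working model with Kendall's loss, and suppose that no two BLUPs are identically equal.*

*(a) The BLUP ranking is admissible if and only if $d\le2$.*

*(b) If $d\ge3$, there are a shrinkage estimate $\tilde\beta$ and a constant $C$, depending on the design and the variances, with the following property. Sort the values $B_k(Y_k-x_k^T\tilde\beta)$ when $|r|^2\le C+4\log(1+|\hat\eta|^2)$, and use any ranking procedure otherwise. The resulting ranking has strictly smaller risk than the BLUP ranking for every $\beta$.*

In part (b), the fallback may be the ranks of ROPPER.

## 4 Discussion

Under model (1) and population percentile loss, protection against a misspecified regression need not cost any risk, provided the regression has at least three coefficients. By Proposition 1, one must give up invariance under $Y\mapsto Y+X\beta$. Theorems 2 and 3 show that the resulting dependence on the origin is only logarithmic. Any fixed guess of the coefficients can serve as that origin.

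The procedure $A^*$ shows what is attainable, and we do not propose it for routine use. Its constants were chosen to keep the proofs short, and with them it leaves $A^S$ only when $K$ is very large. Minimizing $J$ also involves a nonconvex search over $\beta$. We have not studied sharper calibration or numerical performance.

All the risk comparisons require normality and known variances. Domination for every $\mu$ is proved for population percentiles only. For integer ranks we prove domination within the working model, and we do not know for which designs it extends to arbitrary means.

## A A Risk Identity and Proofs of Propositions 1 and 2

Let $u_k=(v_k+e_k)/s_k$, $z=U^Tu$ and $\varepsilon=u-Uz$. Then $u\sim N(0,I_K)$, the vector $z\sim N(0,I_p)$ is independent of $\varepsilon$, and
$$
\hat\eta=\eta+z,\qquad r=\delta+\varepsilon .
$$
Given $u$, the variables $v_k/\tau$ are independent $N(\sqrt{B_k}u_k,1-B_k)$. The formula $E\Phi(a+bZ)=\Phi(a/\sqrt{1+b^2})$ gives
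$$
E(\rho_k\mid u)=\Phi(c_ku_k),\qquad E\,D\{c_k(t+b_k^Tz)\}=D(\tilde c_kt)\quad(t\in\mathbb R). \tag{9}
$$
Under the flat prior, $z$ is standard normal given the data, so (9) yields (2). Define
$$
N_k=D(c_ku_k)-D(\tilde c_k\varepsilon_k),\qquad F_k=D(\tilde c_kr_k)-D(\tilde c_k\varepsilon_k).
$$
Then $E(N\mid\varepsilon)=0$ and $|N_k|\le1$. Since $c_k\le1$ and $\phi\le\frac12$, the vector $N$ is $\frac12$-Lipschitz in $z$. The vector $F$ is a function of $\varepsilon$, with $|F|\le|\delta|/2$. Because $E(\rho\mid u)-A^0=N-F$, every bounded function $\Delta$ of the data satisfies
$$
K\{\mathcal R(\mu,A^0)-\mathcal R(\mu,A^0+\Delta)\}=2E\langle N-F,\Delta\rangle-E|\Delta|^2. \tag{10}
$$

**Proof of Proposition 1.** If $\Delta$ is a function of $r$, then $E\langle N,\Delta\rangle=0$. Under the working model $F=0$, so (10) proves (a).

For (b), take $\Delta_k=\Phi(c_kr_k)-\Phi(\tilde c_kr_k)$, which is odd in $r_k$ and nonnegative for $r_k\ge0$. It suffices to show that $E(F_k\Delta_k)\ge0$. If $h_k=1$, then $r_k=0$ and this is trivial. Otherwise, assume by symmetry that $\delta_k\ge0$. Then
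$$
F_k=\int_0^{\delta_k}\tilde c_k\phi\{\tilde c_k(r_k-t)\}\,dt .
$$
Both this nonnegative function of $r_k$ and the density of $r_k$ are at least as large at any $x\ge0$ as at $-x$. Pairing $x$ with $-x$ proves the claim. ∎

**Proof of Proposition 2.** Direct differentiation gives $\partial_xT(x,\alpha)=-\phi(x)D(\alpha x)$. Put $\xi=m+\gamma Z$ and $\alpha=\alpha(\gamma)$. Both sides of the claimed identity vanish as $m\to-\infty$. It therefore suffices to match their derivatives in $m$, that is, to show
$$
E\{D(Z)\phi(\xi)\}=-E\{D(\alpha\xi)\phi(\xi)\}.
$$
Reweight the law of $Z$ in proportion to $\phi(\xi)$. Under the new law,
$$
Z\sim N\Big(\frac{-m\gamma}{1+\gamma^2},\frac1{1+\gamma^2}\Big),\qquad \xi\sim N\Big(\frac m{1+\gamma^2},\frac{\gamma^2}{1+\gamma^2}\Big).
$$
Since $1+\gamma^2+\alpha^2\gamma^2=(2+\gamma^2)/(2-\gamma^2)$, both $-D(Z)$ and $D(\alpha\xi)$ have mean $D\big(m\gamma/\sqrt{(1+\gamma^2)(2+\gamma^2)}\big)$. This proves the identity.

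For (3), use $|\partial_xT|\le\phi/2$ and $0\le\partial_\alpha T\le\{2\pi(1+\alpha^2)\}^{-1}$. Note also that $\arctan\alpha(\gamma)=\arcsin(\gamma/\sqrt2)$ is 1-Lipschitz on $[0,1]$. ∎

## B Proof of Theorem 1: Improvement under Arbitrary Means

Put $g(x)=x/\ell(x)^2$ and $\lambda(x)=1/\ell(x)$, so that $|g|\le\lambda$. In Appendices B and C, $\ell$ without an argument means $\ell(\eta)$. Note that $M\ge10^4K^{3/2}$.

**Lemma 1.** *Let $p\ge3$, and let $\zeta$ be a centered Gaussian vector in $\mathbb R^p$ with covariance at most $I_p$. With $\|\cdot\|$ denoting the operator norm,*
$$
\begin{aligned}
&E\|\nabla g(\eta+\zeta)-\nabla g(\eta)\|\le28\sqrt p\,\ell^{-3},\\
&E|\lambda(\eta+\zeta)-\lambda(\eta)|\le2\sqrt p\,\ell^{-2},\\
&E|\lambda(\eta+\zeta)-\lambda(\eta)-\zeta^T\nabla\lambda(\eta)|\le2p\,\ell^{-3},\\
&E\lambda(\eta+\zeta)^2\le2\ell^{-2},\qquad E\lambda(\eta+\zeta)\ge1/(2\ell).
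\end{aligned}
$$

*Proof.* Differentiation gives $|\nabla\lambda|\le\lambda^2$ and $\|\nabla^2\lambda\|\le2\lambda^3$. Also $\nabla g=\lambda^2I-2\lambda^4xx^T$, and the derivative of this matrix in any unit direction has norm at most $14\lambda^3$.

The function $\ell(\cdot)$ is 1-Lipschitz and at least $M$. Hence $\lambda(\eta+t\zeta)\le\ell^{-1}(1+|\zeta|/M)$ for $0\le t\le1$. The Cauchy–Schwarz inequality, with $E|\zeta|^4\le p(p+2)$ and $E|\zeta|^6\le(p+4)^3$, gives
$$
E\{|\zeta|^j(1+|\zeta|/M)^3\}\le2p^{j/2},\qquad j=0,1,2 .
$$
The upper bounds now follow from Taylor's theorem. Jensen's inequality gives $E\lambda(\eta+\zeta)\ge(\ell^2+p)^{-1/2}$, which proves the lower bound. ∎

We also use the standard Gaussian covariance identity. If $u,u'$ are independent standard normal vectors and $f_1,f_2$ are smooth with bounded gradients, then
$$
\operatorname{Cov}\{f_1(u),f_2(u)\}=\int_0^1E\big\langle\nabla f_1(u),\nabla f_2(tu+\sqrt{1-t^2}\,u')\big\rangle\,dt. \tag{11}
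$$

**Proof of Theorem 1.** Write $A^S=A^0+M^{-2}\Delta$, where
$$
\Delta_k=w_kb_k^Tg(\hat\eta)-\Lambda\lambda(\hat\eta)D(\tilde c_kr_k).
$$
With $\omega=M^{-2}\Lambda\lambda(\hat\eta)\le1$, we have $|A_k^S-\frac12|\le(1-\omega)/2+\omega w_*/\Lambda\le\frac12$. So $A^S\in[0,1]^K$. Also $|\Delta_k|\le\Lambda\lambda(\hat\eta)$, which gives
$$
E|\Delta|^2\le2K\Lambda^2\ell^{-2},\qquad \sum_k|A_k^S-A_k^0|\le1. \tag{12}
$$
Let $\bar\lambda=E\lambda(\hat\eta)$, $d_k=\delta_k\sqrt{B_k/2}$ and $m=\sum_k\min(1,d_k^2)$. By (9), $EF_k=E\,D\{c_k(u_k+\delta_k)\}=D(d_k)$. Since $|D(t)|\ge\min(1,|t|)/3$,
$$
E|F|^2\ge m/9. \tag{13}
$$
We bound the four terms of $E\langle N-F,\Delta\rangle$ separately.

*Step 1: the Stein gain.* By independence and symmetry,
$$
E\{N_kb_k^Tg(\hat\eta)\}=\operatorname{Cov}\{D(c_ku_k),b_k^Tg(\eta+U^Tu)\}.
$$
The function $w_kc_k\phi(c_ku_k)$ has mean one. Reweighting by it reduces the variance of $u_k$ to $1/(1+c_k^2)$. So (11) gives
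$$
w_kE\{N_kb_k^Tg(\hat\eta)\}=\int_0^1E\{b_k^T\nabla g(\eta+\zeta_{k,t})b_k\}\,dt,
$$
where each $\zeta_{k,t}$ is centered Gaussian with covariance at most $I_p$. Now $\sum_kb_kb_k^T=I_p$ and $\operatorname{tr}\nabla g(\eta)\ge(p-2)\ell^{-2}$. Lemma 1 yields
$$
\sum_kw_kE\{N_kb_k^Tg(\hat\eta)\}\ge(p-2)\ell^{-2}-28p^{3/2}\ell^{-3}. \tag{14}
$$

*Step 2: the interaction with misspecification.* Let $\nu_k=w_kD(d_k)$, and note that $w_k\phi(0)d_k=\delta_k$. If every $|d_k|\le1$, then $|\nu_k-\delta_k|\le w_*d_k^2$. Since $U^T\delta=0$, this gives $|U^T\nu|\le w_*m$. If some $|d_k|>1$, then $m\ge1$ and $|U^T\nu|\le w_*\sqrt K/2$. In both cases,
$$
\Big|\sum_kw_kE\{F_kb_k^Tg(\hat\eta)\}\Big|=|\langle U^T\nu,Eg(\hat\eta)\rangle|\le w_*\sqrt K\,m\bar\lambda\le\tfrac14\Lambda\bar\lambda E|F|^2, \tag{15}
$$
where the last inequality uses (13) and the definition of $\Lambda$.

*Step 3: the gain from pulling toward one half.* We have
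$$
2F_kD(\tilde c_kr_k)=F_k^2+D(\tilde c_kr_k)^2-D(\tilde c_k\varepsilon_k)^2 .
$$
The variable $|r_k|$ is stochastically at least as large as $|\varepsilon_k|$, and $r$ is independent of $\hat\eta$. Therefore
$$
\Lambda\sum_kE\{F_kD(\tilde c_kr_k)\lambda(\hat\eta)\}\ge\tfrac12\Lambda\bar\lambda E|F|^2. \tag{16}
$$

*Step 4: the remaining term.* Split $D(\tilde c_kr_k)=D(\tilde c_k\varepsilon_k)+F_k$. The function $z\mapsto E\{N_kD(\tilde c_k\varepsilon_k)\mid z\}$ is even, has mean zero, and is bounded by $\frac12$. It is thus orthogonal to all affine functions of $z$, and Lemma 1 gives
$$
|E\{N_kD(\tilde c_k\varepsilon_k)\lambda(\hat\eta)\}|\le p\ell^{-3}.
$$
Next, $E(N_kF_k)=0$, so we may subtract $\lambda(\eta)$ from $\lambda(\hat\eta)$ to obtain
$$
|E\{N_kF_k\lambda(\hat\eta)\}|\le2\sqrt p\,\ell^{-2}(EF_k^2)^{1/2}\le\tfrac14\bar\lambda EF_k^2+8p\ell^{-3}.
$$
The last step uses $\bar\lambda\ge1/(2\ell)$. Summing over $k$,
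$$
\Lambda\Big|\sum_kE\{N_kD(\tilde c_kr_k)\lambda(\hat\eta)\}\Big|\le\tfrac14\Lambda\bar\lambda E|F|^2+9pK\Lambda\ell^{-3}. \tag{17}
$$

When (14)–(17) are combined, the terms in $E|F|^2$ cancel. Using $p-2\ge p/3$, $28\sqrt p\le K\Lambda$ and $\ell\ge M$, we obtain
$$
E\langle N-F,\Delta\rangle\ge\frac p{\ell^2}\Big(\frac13-\frac{10K\Lambda}M\Big)=\frac p{4\ell^2}\ge\frac3{4\ell^2}.
$$
By (10) and (12), $K$ times the reduction in risk is at least
$$
M^{-2}\ell^{-2}\big(\tfrac32-2K\Lambda^2/M^2\big)\ge M^{-2}\ell^{-2}. \qquad ∎
$$

## C Proof of Theorem 2: Domination, Adaptation and Admissibility

Write $L_j=L(A^{(j)})$.

**Lemma 2.** *Let $p\ge3$. For every $\mu$ and $x>0$, with probability at least $1-2e^{-x}$, all pairs of candidates satisfy*
$$
L_i-L_j\le\hat L_i-\hat L_j+\tfrac18|A^{(i)}-A^{(j)}|^2+64(x+11p\log K).
$$

*Proof.* Losses lie in $[0,K]$. Scores lie in $[-K/4,K/4]$, because $0\le T\le1/8$ when $\alpha\le1$. We may therefore assume $x\le K$.

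*Two fixed rules.* Let $A$ and $A'$ have the form (4), with nonrandom coefficients and with slope vectors in $\{c,\tilde c\}$. Denote their scores by $\hat L,\hat L'$ and the corresponding values of $T$ by $T_k,T_k'$. Then
$$
\{L(A)-\hat L\}-\{L(A')-\hat L'\}=\sum_kG_k,\qquad G_k=-2(\rho_k-\tfrac12)(A_k-A'_k)+2(T_k-T_k').
$$
The $G_k$ are independent, and they have mean zero by Proposition 2. Since $0\le c_k-\tilde c_k\le h_k/2$, inequality (3) gives $|G_k|\le2|A_k-A_k'|+h_k/(2\pi)$. Hence $|G_k|\le3$ and
$$
\sum_kG_k^2\le8|A-A'|^2+p .
$$
The inequality $e^{t-t^2}\le1+t$ for $|t|\le\frac12$ implies $E\exp\sum_k\{G_k/64-(G_k/64)^2\}\le1$. By Markov's inequality, with probability at least $1-e^{-x'}$,
$$
\sum_kG_k\le\tfrac18|A-A'|^2+p/64+64x'. \tag{18}
$$

*A finite net.* Fix $a\in\{c,\tilde c\}$. We have $\xi_k=a_ku_k+o_k(\beta)$, where $o_k(\beta)=a_k(\mu_k-x_k^T\beta)/s_k$. Partition $\mathbb R^p$ according to which of the inequalities
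$$
o_k(\beta)\ge l/K,\qquad 1\le k\le K,\quad l\in\mathbb Z,\quad|l|\le3K^2,
$$
hold. A set of $n$ affine inequalities in $\mathbb R^p$ produces at most $\sum_{i\le p}\binom ni\le(n+1)^p$ patterns. There are thus at most $(7K^3)^p\le K^{5p}$ cells. Choose one nonrandom representative from each.

The event $\max_k|u_k|\le2K$ fails with probability at most $2Ke^{-2K^2}\le e^{-x}$. On this event, two rules in the same cell differ by at most $1/K$ in every coordinate. Indeed, either their offsets $o_k$ differ by at most $1/K$, or their values of $\xi_k$ both lie beyond $\pm K$ on the same side. By (3), their values of $L-\hat L$ then differ by at most 2.

The representative of $A^0=A(\tilde c,\hat\beta)$ also serves for $A^S$, by (12). So each candidate is within $\ell_1$ distance 2 of a representative, and its value of $L-\hat L$ is within 4 of that representative's.

Apply (18) to all ordered pairs of representatives, with $x'=x+\log(4K^{10p})$. Passing back to the candidates adds at most $8+1$ to the bound. Finally, $9+p/64+64\log4\le64p\log K$. ∎

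**Proof of Theorem 2(a).** Apply Lemma 2 with $x=5\log\ell$. We also have
$$
P(|z|>\ell/2)\le2^{p/2}e^{-\ell^2/16}\le\ell^{-5},
$$
and $|z|\le\ell/2$ implies $2\ell(\hat\eta)\ge\ell$. Hence, outside an event of probability at most $3\ell^{-5}$,
$$
L_i-L_j\le\hat L_i-\hat L_j+\tfrac18|A^{(i)}-A^{(j)}|^2+\hat t\qquad\text{for all }i,j. \tag{19}
$$
Suppose that (19) holds. At the midpoint of $\theta$ and the point mass at $j$, the criterion $J$ equals
$$
\tfrac12J(\theta)+\tfrac12\hat L_j-\tfrac18|A_\theta-A^{(j)}|^2. \tag{20}
$$
This value is at least $J(\hat\theta)-1$. Taking $\theta=\hat\theta$ gives
$$
\tfrac18|A_{\hat\theta}-A^{(j)}|^2\le1-\tfrac12\{J(\hat\theta)-\hat L_j\}. \tag{21}
$$
Now average (19) over $i$ with weights $\hat\theta_i$, and use the identities
$$
L(A_\theta)=\sum_i\theta_iL_i-V(\theta),\qquad \sum_i\theta_i|A^{(i)}-A^{(j)}|^2=V(\theta)+|A_\theta-A^{(j)}|^2 .
$$
Together with (21), they yield
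$$
\begin{aligned}
L(A_{\hat\theta})-L_j&\le J(\hat\theta)-\hat L_j-\tfrac38V(\hat\theta)+\tfrac18|A_{\hat\theta}-A^{(j)}|^2+\hat t\\
&\le\tfrac12\{J(\hat\theta)-\hat L_j\}+\hat t+1 .
\end{aligned} \tag{22}
$$

If the procedure switches, (22) with $j=S$ gives $L(A^*)\le L(A^S)$. Since $J(\hat\theta)\le\hat L_j+1$, it also gives $L(A^*)\le L_j+\hat t+2$ for every $j$.

If the procedure does not switch, then $J(\hat\theta)>\hat L_S-2\hat t-2$. Applying (20) with $\theta$ the point mass at $S$ gives
$$
\hat L_S-\hat L_j+\tfrac14|A^S-A^{(j)}|^2\le4\hat t+6 .
$$
By (19), $L(A^S)\le L_j+5\hat t+6$ for every $j$.

In both cases, continuity in $\beta$ shows that
$$
L(A^*)\le L(A^S),\qquad L(A^*)\le\inf_{\beta\in\mathbb R^p}L(R(\beta))+5\hat t+6 .
$$
When (19) fails, the loss is at most $K$. Theorem 1 and the bound $3K<M\le\ell$ therefore give
$$
K\{\mathcal R(\mu,A^*)-\mathcal R(\mu,A^0)\}\le-\ell^{-4}+3K\ell^{-5}<0,
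$$
which is (7). For (8), use $E\log\ell(\hat\eta)\le\log(M+|\eta|+\sqrt p)$ and the definition of $M$. ∎

For part (b), let $\psi\ge0$ be a compactly supported Lipschitz function on $\mathbb R^p$, and let $z'$ be an independent copy of $z$. Define
$$
\Psi(x)=E\psi(x-z)^2,\qquad \Omega(x)=E\big[\{\psi(x-z)-\psi(x-z')\}^2|z-z'|^2\big].
$$

**Lemma 3.** *Let $p\ge1$. Then $\int\Omega\le4(p+2)\int|\nabla\psi|^2$. If $H$ is a vector-valued $\kappa$-Lipschitz function with $EH(z)=0$, then*
$$
|E\{\psi(x-z)^2H(z)\}|\le\kappa\sqrt{\Psi(x)\Omega(x)} .
$$

*Proof.* For every $w\in\mathbb R^p$, we have $\int\{\psi(x+w)-\psi(x)\}^2dx\le\int(w^T\nabla\psi)^2$. For $w=z-z'$, we have $E(|w|^2ww^T)=4(p+2)I_p$. This proves the first claim. For the second, write the expectation as
$$
\tfrac12E\big[\{\psi(x-z)^2-\psi(x-z')^2\}\{H(z)-H(z')\}\big],
$$
factor the difference of squares, and apply the Cauchy–Schwarz inequality. ∎

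**Proof of Theorem 2(b).** For now, let $p$ be arbitrary. Suppose that $A$ is no worse than $A^0$ throughout the working model, and regard $\Delta=A-A^0$ as a function of $(r,\hat\eta)$. Write $E_\eta$ for expectation when $\delta=0$. By (10), $E_\eta|\Delta|^2\le2E_\eta\langle N,\Delta\rangle$ for every $\eta$.

Multiply by $\psi(\eta)^2$, integrate, and substitute $x=\eta+z$. The left side becomes
$$
\mathcal I=\int\Psi(x)E|\Delta(\varepsilon,x)|^2\,dx<\infty .
$$
Lemma 3, applied with $H=N$ conditionally on $\varepsilon$, gives
$$
\mathcal I\le\int\sqrt{\Psi(x)\Omega(x)}\,E|\Delta(\varepsilon,x)|\,dx\le\Big(\mathcal I\int\Omega\Big)^{1/2}.
$$
Therefore
$$
\int\psi(\eta)^2E_\eta|A-A^0|^2\,d\eta\le4(p+2)\int|\nabla\psi|^2. \tag{23}
$$

Now let $p\le2$, and take
$$
\psi_n(\eta)=\min\{1,(1-\log|\eta|/\log n)_+\}. \tag{24}
$$
These functions equal one on the unit ball, and $\int|\nabla\psi_n|^2\to0$. So $E_\eta|A-A^0|^2=0$ for some $\eta$. The data have a positive density, and hence $A=A^0$ almost everywhere. ∎

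## D Proof of Theorem 3: Optimality of the Remainder

The upper bound follows from Theorem 2(a) and the fact that risks lie in $[0,1]$. Below, constants depend only on the quantities named in the theorem.

Let $\iota_k=1$ in the first group and $\iota_k=-1$ in the second. Then $\sum_k\iota_kx_k=0$, and the intercept forces the groups to have equal size. For $0<\omega\le1$, consider the means
$$
\mu_k=x_k^T\beta+\omega\iota_ks_k^2 .
$$
They have $\delta_k=\omega\iota_ks_k$, and $\eta$ ranges over $\mathbb R^p$ as $\beta$ varies.

*Step 1: the excess risk of $A^0$.* Define
$$
q_k(a)=E\{\Phi(c_k(u_k+a))-\Phi(c_ku_k)\}^2=\kappa_ka^2+O(|a|^3),\qquad \kappa_k=\frac{c_k^2}{2\pi\sqrt{1+2c_k^2}} .
$$
The coefficient $\kappa_k$ is strictly increasing in $c_k$, so it takes distinct values $\kappa'$ and $\kappa''$ in the two groups. Let $Q_0=K^{-1}E|\rho-E(\rho\mid u)|^2$, and let $\beta_t$ be $\beta$ with its intercept raised by $t$. Then
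$$
Q(\beta_t)=Q_0+K^{-1}\sum_kq_k(\delta_k-t/s_k).
$$
For $|t|\le\omega$, it follows that
$$
Q(\beta_t)-Q(\beta)=-(\kappa'-\kappa'')\omega t+O(t^2+\omega^3).
$$
Take $t$ to be a small multiple of $\omega$ with the sign of $\kappa'-\kappa''$. We obtain constants $C_3>0$ and $\omega_0\in(0,1]$ such that $\inf Q\le Q(\beta)-C_3\omega^2$ for $\omega\le\omega_0$.

By (9), $F_k$ is the conditional mean, given $\varepsilon$, of $\Phi(c_k(u_k+\delta_k))-\Phi(c_ku_k)$. This function is $|\delta_k|$-Lipschitz in $u_k$, and $\operatorname{Var}(u_k\mid\varepsilon)=h_k$. Hence $EF_k^2\ge q_k(\delta_k)-h_k\delta_k^2$. Since $K\mathcal R(\mu,A^0)=KQ_0+E|N|^2+E|F|^2$ and $\sum_kh_k=p$,
$$
K\{\mathcal R(\mu,A^0)-\inf Q\}\ge C_3K\omega^2-C_4\qquad(\omega\le\omega_0). \tag{25}
$$
For $p\le2$, take $\omega=\omega_0$ and $\beta=0$, and apply Theorem 2(b).

*Step 2: other procedures cannot remove this excess.* Let $p\ge3$, let $A$ be no worse than $A^0$ throughout the working model, and put $\Delta=A-A^0$. Inequality (23) with $\psi(\eta)=(1-|\eta|/n)_+$ provides a point $\eta$ with
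$$
|\eta|\le n,\qquad E_\eta|\Delta|^2\le C_5^2/n^2 .
$$
Use this $\eta$, and choose $\omega^2=\min\{\omega_0^2,\log n/(K\max_ks_k^2)\}$. Then $|\delta|^2\le\log n$.

The likelihood ratio of $(\eta,\delta)$ to $(\eta,0)$ is independent of $z$ and has second moment $e^{|\delta|^2}$. Also $2|N-F|\le|z|+\sqrt p+|\delta|$. So (10) and the Cauchy–Schwarz inequality give
$$
K\{\mathcal R(\mu,A^0)-\mathcal R(\mu,A)\}\le(2\sqrt p+|\delta|)\,e^{|\delta|^2/2}\,C_5/n\le C_6 .
$$
Combining this with (25) yields $K\mathcal P(n)\ge C_3K\omega^2-C_4-C_6$. Since $n\ge\sqrt K$, the quantity $K\omega^2$ tends to infinity with $K$, uniformly in $n$. The lower bound follows for $K\ge K_0$. ∎

## E Proof of Theorem 4: Proper Rankings

Here $\delta=0$, and constants may depend on $K$, the design and the variances. For $i<j$, define
$$
S_{ij}=\sqrt{B_i}\,r_i-\sqrt{B_j}\,r_j,\qquad a_{ij}=\sqrt{B_i}\,b_i-\sqrt{B_j}\,b_j,\qquad \kappa_{ij}^2=2-B_i-B_j .
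$$
The $a_{ij}$ span a space $\mathcal S$ of dimension $d$. By assumption, $S_{ij}$ has a centered normal density $f_{ij}$, and it is independent of $z$. The BLUP ranking places $i$ above $j$ when $I^0_{ij}=1\{S_{ij}>0\}$ equals one. Moreover,
$$
P(v_i>v_j\mid u)=\Phi\{(S_{ij}+a_{ij}^Tz)/\kappa_{ij}\}.
$$
A ranking with pairwise indicators $I_{ij}$ therefore lowers the Kendall risk by
$$
2\sum_{i<j}E\big[D\{(S_{ij}+a_{ij}^Tz)/\kappa_{ij}\}\,(I_{ij}-I^0_{ij})\big]. \tag{26}
$$

*The case $d\ge3$.* Let $\tilde\beta$ be the coefficient vector corresponding to $\hat\eta-g(\hat\eta)$, for a function $g$ chosen below. Its ranking has $I_{ij}=1\{S_{ij}+a_{ij}^Tg(\hat\eta)>0\}$. Integrating over $S_{ij}$, the $(i,j)$ term of (26) becomes
$$
2E\int_0^{a_{ij}^Tg(\hat\eta)}D\{(a_{ij}^Tz-t)/\kappa_{ij}\}f_{ij}(t)\,dt .
$$
The integrand is Lipschitz in $t$, uniformly in $z$. So this term equals
$$
2f_{ij}(0)E\{D(a_{ij}^Tz/\kappa_{ij})\,a_{ij}^Tg(\hat\eta)\}+O(E|g(\hat\eta)|^2).
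$$
Define the rank-$d$ matrix
$$
W=\sum_{i<j}\frac{2f_{ij}(0)\,a_{ij}a_{ij}^T}{\{2\pi(\kappa_{ij}^2+|a_{ij}|^2)\}^{1/2}} .
$$
With $W^+$ its pseudoinverse and $m\ge1$, take
$$
g(x)=\frac{W^+x}{m\,\ell_W(x)^2},\qquad \ell_W(x)^2=m^2+x^TW^+x .
$$
Then $\operatorname{tr}(W\nabla g)\ge(d-2)/(m\ell_W^2)$ and $|g|=O(m^{-1}\ell_W^{-1})$, and the second derivatives of $g$ are $O(m^{-1}\ell_W^{-3})$.

Apply (11) as in Step 1 of Appendix B. Since $\ell_W$ is Lipschitz and at least $m$, Taylor's theorem controls the errors as in Lemma 1, uniformly in $m\ge1$ and $\eta$. Thus (26) is at least
$$
\frac1{m\,\ell_W(\eta)^2}\Big(d-2-\frac{C'}{\ell_W(\eta)}-\frac{C'}m\Big).
$$
For a fixed large $m$, this is at least $C_7/(1+|\eta|^2)$ with $C_7>0$. The BLUP ranking is therefore inadmissible.

Next, $Ee^{|r|^2/4}\le2^{K/2}$, and $r$ is independent of $\hat\eta$. The fallback in (b) is thus used with probability at most
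$$
2^{K/2}e^{-C/4}E(1+|\hat\eta|^2)^{-1}\le C_8e^{-C/4}(1+|\eta|^2)^{-1}.
$$
It adds at most $\binom K2$ to the loss, so taking $C$ large proves (b).

*The case $d\le2$.* Suppose that (26) is nonnegative for every $\eta$. Restrict $\eta$ to $\mathcal S$. The component of $z$ orthogonal to $\mathcal S$ is then observed, and we append it to $\varepsilon$. From now on, $z$ and $\hat\eta$ denote the components in $\mathcal S$.

With $\tilde\kappa_{ij}^2=\kappa_{ij}^2+|a_{ij}|^2$, write
$$
D\{(S_{ij}+a_{ij}^Tz)/\kappa_{ij}\}=D(S_{ij}/\tilde\kappa_{ij})+N_{ij}.
$$
Given $\varepsilon$, the term $N_{ij}$ has mean zero and is Lipschitz in $z$. The difference $I_{ij}-I_{ij}^0$ is either zero or of the opposite sign to $S_{ij}$. Hence
$$
\sum_{i<j}E\big[|D(S_{ij}/\tilde\kappa_{ij})|\,|I_{ij}-I^0_{ij}|\big]\le\sum_{i<j}E\big[N_{ij}(I_{ij}-I^0_{ij})\big]. \tag{27}
$$
If $d=0$, the right side is zero, so $I=I^0$ almost everywhere.

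Otherwise, let $P_{ij}(x)=P(I_{ij}\ne I^0_{ij}\mid\hat\eta=x)$. Since $S_{ij}$ has a bounded density, $P\{|D(S_{ij}/\tilde\kappa_{ij})|\le t\}\le C_9t$. Choosing $t=P_{ij}(x)/(2C_9)$ shows that, given $\hat\eta=x$, the $(i,j)$ term on the left of (27) is at least $P_{ij}(x)^2/(4C_9)$.

Integrate (27) against $\psi(\eta)^2$, and use Lemma 3 on $\mathcal S$. This gives
$$
\int\Psi\sum_{i<j}P_{ij}^2\le C_{10}\int\sqrt{\Psi\Omega}\,\sum_{i<j}P_{ij}.
$$
By the Cauchy–Schwarz inequality, the left side is at most $C_{11}\int|\nabla\psi|^2$. For the functions (24), this bound tends to zero, while $\Psi$ stays above a fixed positive function. Every $P_{ij}$ therefore vanishes almost everywhere. The competing ranking equals the BLUP ranking almost everywhere, which proves admissibility. ∎
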